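\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Forgetting in Partially Observed Zero-Sum Games via Dobrushin's Coefficient:\\ An Exact Condition for Nondegenerate Invertible Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditions on Dobrushin coefficients make a controlled filter forget its prior under every policy. We determine when this carries over to the value of a zero-sum game whose players have separate sensors. States and actions are finite, actions are public, and payoffs are not observed. Each player privately measures a function of the state through independent noise that is nondegenerate and invertible, such as Gaussian noise. The answer depends on the two functions and not on the noise levels. If one of them is a function of the other, then every game whose transition kernels have positive Dobrushin coefficient has a uniform value. This value does not depend on the prior and is approached by finite window strategies. For every other pair of sensors there are games with mixing transition kernels in which the prior is never forgotten, and others in which the average value does not converge. For such a pair, no algorithm approximates the limit in all the games where it exists.
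\end{abstract}

\section{Introduction}

In a partially observed control problem, decisions are based on a filter, which is computed from a prior, noisy measurements and past actions. McDonald and Y\"uksel \cite{MY} gave a condition on the separate Dobrushin coefficients of the transition and measurement kernels under which the filter forgets its prior exponentially fast, whatever the policy. Such results are wanted mainly for what they imply about decisions. The optimal long-run cost should exist, should not depend on the prior, and should be nearly attained with a finite memory.

Since the condition is uniform over policies, one may hope for the same conclusions when the actions are chosen by two opposed players, each with a sensor of his own. The filter built from both sensors is still stable. However, neither player can compute it, and old measurements that no longer say anything about the state may still say something about the opponent.

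In this paper we find the pairs of sensors for which forgetting always passes from the filter to the game. We consider finite games with public actions and with independent, nondegenerate, invertible measurement noise. The condition is that one sensor distinguishes every pair of states that the other distinguishes. Neither player has to see the other's measurements, and the finer sensor may be by far the noisier one. Under this condition any positive Dobrushin coefficient suffices. When it fails, even the classical mixing condition does not suffice, and the value can follow the output of an arbitrary Turing machine.

\subsection{Notation and Preliminaries}

Let $\mathcal Z$ be a finite set, which describes the part of the state exposed to measurement. A \emph{sensor} is a kernel $Q:\mathcal Z\to\mathcal P(\mathcal Y)$, with $\mathcal Y$ Polish. We write $Q_z=Q(\cdot|z)$.

\begin{definition}
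A sensor is \emph{nondegenerate} if $Q_z\ll Q_{z'}$ and $\int (dQ_z/dQ_{z'})^2\,dQ_{z'}<\infty$ for all $z,z'$. It is \emph{invertible} if the distinct measures among the $Q_z$ are linearly independent. We say that $Q^1$ \emph{refines} $Q^2$ if
\[
Q^1_z=Q^1_{z'}\ \Longrightarrow\ Q^2_z=Q^2_{z'} .
\]
Two sensors are \emph{ordered} if one refines the other, and \emph{crossed} otherwise.
\end{definition}

A \emph{game over} $(Q^1,Q^2)$ consists of a finite state space $\mathcal X$, a map $h:\mathcal X\to\mathcal Z$, a finite set $\mathcal U=\mathcal U^1\times\mathcal U^2$ of action pairs, a transition kernel $T(\cdot|x,u)$ and a payoff $c(x,u)$. The state $X_0$ is drawn from a prior $\mu$. At stage $n=0,1,\dots$, Player $i$ privately receives $Y^i_n\sim Q^i(\cdot|h(X_n))$, and the two draws are independent. The players choose their actions simultaneously, and the pair $U_n$ is announced. Player 2 pays $c(X_n,U_n)$ to Player 1, and $X_{n+1}\sim T(\cdot|X_n,U_n)$. A strategy may use the player's own measurements, all past actions and private randomization. Payments are not observed.

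Let $V_N(\mu)$ be the value for the sum of the first $N$ payments. To see that it exists, describe a strategy by the probabilities it gives to its own action sequences, as functions of its measurements and of the opponent's actions. These form a convex weak-$*$ compact subset of an $L^\infty$ space. The payoff is bilinear and separately continuous, so the minimax theorem \cite{Sion} gives a value and optimal strategies.

\begin{definition}
The Dobrushin coefficient of a controlled kernel is
\[
\tilde\delta(T)=\min_{u,x,x'}\ \sum_{y\in\mathcal X}\min\{T(y|x,u),T(y|x',u)\}.
\]
We call $T$ \emph{mixing} if, for each $u$, the support of $T(\cdot|x,u)$ does not depend on $x$.
\end{definition}

Mixing is the finite form of the condition of \cite{LO}, and it implies $\tilde\delta(T)>0$. A \emph{window strategy} repeats a fixed $m$-stage strategy and discards all data after every $m$ stages.

\begin{definition}
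A game is \emph{forgetful} if there is a number $v$ with the following property. For every $\varepsilon>0$, Player 1 has a window strategy that guarantees an expected average payoff of at least $v-\varepsilon$, and Player 2 has one that guarantees at most $v+\varepsilon$, for all priors and all sufficiently long horizons.
\end{definition}

In a forgetful game $v$ is a uniform value, and $V_N(\mu)/N\to v$ for every $\mu$.

After reviewing the literature, we state the characterization in Section \ref{sec:main} and prove it for ordered sensors. Section \ref{sec:crossed} treats crossed sensors. Section \ref{sec:app} applies the result to Gaussian measurements, and Section \ref{sec:conc} concludes.

\section{Literature Review}

For a single controller, the mixing condition gives pathwise filter stability \cite{LO}. The condition $(1-\tilde\delta(T))(2-\delta(Q))<1$ of \cite{MY} gives exponential stability in expected total variation. For finite chains, Boyen and Koller \cite{BK} showed that any positive Dobrushin coefficient contracts the expected relative entropy between two filters, and Lemma \ref{lem:window} uses their argument. Stability and contraction properties of the filter lead to nearly optimal finite window policies \cite{KY} and to solutions of the average cost problem \cite{DKY}.

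For zero-sum games, Ziliotto \cite{Zil} disproved Mertens' conjecture that the average value always converges. Approximating the limit is undecidable already with one player \cite{MHC}. The positive results nearest to ours are of two kinds.
\begin{enumerate}
\item The players have the same information. Chatterjee, Lurie, Saona and Ziliotto \cite{CLSZ} prove that a Doeblin condition on the common belief gives an approximable uniform value, independent of the prior. This covers strictly positive kernels. They also show that a weaker notion of ergodicity is not enough.
\item Control of the state is restricted. Examples are an uncontrolled chain seen by one player \cite{Ren}, a more informed player who controls the evolution of beliefs \cite{GOV}, and two independent uncontrolled chains, each seen by one player \cite{GR}.
\end{enumerate}
Here both players control the state and both have private measurements. We know of no earlier necessary and sufficient condition on the sensors of a zero-sum game. That long chains of private signals can affect a zero-sum value was shown, for static games, by Gensbittel, P\k{e}ski and Renault \cite{GPR}.

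Several ingredients of the proofs come from elsewhere. For ordered sensors we combine statistical reviews, in the spirit of \cite{Rad}, with the square root law of covert communication \cite{BGT}. For crossed sensors, a finite verifier stores its tape with untrusted parties as in \cite{FS}, using authentication as in memory checking \cite{BEGKN}. Protection against noise at all scales is the theme of \cite{Gacs}, and recovery of signs from noisy products is the synchronization problem of \cite{AMMSS}. We count cuts by the method of \cite{Tim}. Lemma \ref{lem:lower} uses the exponential mechanism \cite{MT} and the fact that such a selection rule cannot overfit \cite{DFHPRR}.

\section{Main Result}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $Q^1,Q^2$ be nondegenerate invertible sensors. The following statements about games over $(Q^1,Q^2)$ are equivalent.
\begin{enumerate}
\item[(a)] The sensors are ordered.
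\item[(b)] Every game with $\tilde\delta(T)>0$ is forgetful.
\item[(c)] In every game with mixing $T$, $V_N(\mu)/N$ converges for every $\mu$.
\item[(d)] In every game with mixing $T$, $(V_N(\mu)-V_N(\nu))/N\to0$ for all mutually absolutely continuous $\mu,\nu$.
\end{enumerate}
\end{theorem}

Clearly (b) implies (c) and (d). This section proves that (a) implies (b). Assume that $Q^1$ refines $Q^2$, that $\delta=\tilde\delta(T)>0$, and that $0\le c\le1$. After merging points of $\mathcal Z$, the measures $Q^1_z$ are linearly independent. Put $Z_n=h(X_n)$, and let $C_0$ bound the integrals in the definition of nondegeneracy for both sensors.

Let $\overline V_N$ be the value of the $N$-stage game in which Player 1 privately chooses $X_0$, and let $\underline V_N$ be the value when Player 2 does so. An optimal strategy of Player 2 for $\overline V_N$ works from every initial state, so it may be started at any stage. Hence $\overline V_N$ is subadditive, and likewise $\underline V_N$ is superadditive. The limits
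\[
\overline v=\lim_N \overline V_N/N=\inf_N \overline V_N/N,\qquad
\underline v=\lim_N \underline V_N/N=\sup_N \underline V_N/N
\]
satisfy $\underline v\le\overline v$. Window strategies guarantee $\underline v-\varepsilon$ to Player 1 and $\overline v+\varepsilon$ to Player 2. The game is therefore forgetful if $\overline v\le\underline v$.

Our approach is to let Player 1 play as if the initial state were favorable and find out whether this is working. We first show that payoffs are essentially a function of recent values of $Z$ and $U$. Divide time into blocks of $k$ stages. Within a block, let $\hat\pi_n$ be the filter started from the uniform prior and driven by the values of $Z$ and $U$ in that block. Put
\[
F=\frac1k\sum_{n\text{ in the block}}\ \sum_x\hat\pi_n(x)c(x,U_n),\qquad
\epsilon_k=\frac1k\sum_{j\ge0}\sqrt{(1-\delta)^j\log|\mathcal X|}.
\]
Then $F=F(z,u)\in[0,1]$ is a fixed function of the block's data, which we set to zero on impossible sequences. Also $\epsilon_k\to0$. In the next two lemmas, $X_0$ may depend on the players' initial randomization.

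\begin{lemma}\label{lem:window}
Fix any strategies and a block. Given $X_0$, the players' randomization, and the measurements and values of $Z,U$ before the block, the conditional means of $F$ and of the average payoff in the block differ by at most $\epsilon_k$.
\end{lemma}

\begin{proof}
Let $\pi_n$ be the conditional law of $X_n$ given these data up to stage $n$. Both measurements depend on the state only through $Z_n$. Thus $\pi_n$ obeys the same recursion as $\hat\pi_n$, and $U_n$ carries no further information on $X_n$.

Before the first update of the block, the relative entropy between the two recursions is at most $\log|\mathcal X|$. By the chain rule, a Bayes update does not increase its mean. For a transition we have $D(T_u\pi\|T_u\pi')\le(1-\delta)D(\pi\|\pi')$, by \cite[Theorem 4.1]{CIRRSZ}. So $j$ stages into the block, the conditional mean of $D(\pi_n\|\hat\pi_n)$ is at most $(1-\delta)^j\log|\mathcal X|$. Pinsker's and Jensen's inequalities finish the proof.
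\end{proof}

For $n$ a multiple of $k$, let $\Xi(n)$ be the average of $F$ over the blocks before stage $n$. Player 1 cannot estimate $\Xi(n)$ by simply inverting his noise, because that noise feeds back into the actions. He can instead set aside a few measurements, so few that the law of the play hardly changes.

\begin{lemma}\label{lem:audit}
Fix $k$. For every $N$-stage strategy $\sigma$ of Player 1 there are a strategy $\tilde\sigma$ and estimates $\hat\Xi(n)\in[0,1]$, known to him at stage $n$, such that the following hold as $N\to\infty$, uniformly in $\sigma$ and in the strategy $\tau$ of Player 2.
\begin{enumerate}
\item[(i)] The laws of the states and actions under $(\tilde\sigma,\tau)$ and $(\sigma,\tau)$ differ by $o(1)$ in total variation.
\item[(ii)] Under $(\tilde\sigma,\tau)$, $E|\hat\Xi(n)-\Xi(n)|=O(N^{1/3}n^{-1/2})$ for positive multiples $n\le N$ of $k$.
\end{enumerate}
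\end{lemma}

\begin{proof}
Let $\lambda$ be the average of the $Q^1_z$ and let $g(y|z)=dQ^1_z/d\lambda$, which is bounded and positive. Audit each block independently with probability $p=N^{-2/3}$. In an audited block, $\tilde\sigma$ feeds independent samples $\hat Y_n\sim\lambda$ to $\sigma$. Elsewhere it feeds $\hat Y_n=Y^1_n$.

Consider the play with $\hat Y$ in place of $Y^1$. Its density with respect to the play under $(\sigma,\tau)$ is $\prod_b(1-p+p\ell_b)$, where $\ell_b=\prod_{n\in b}g(\hat Y_n|Z_n)^{-1}$ for a block $b$. Under $(\sigma,\tau)$ and given the past, $\ell_b$ has mean one and second moment at most $C_0^k$. The density therefore has second moment at most $(1+p^2C_0^k)^N$, which tends to one. This proves (i).

By linear independence there are bounded functions $\varphi_z$ with $\int\varphi_z\,dQ^1_{z'}=1_{z=z'}$. In an audited block Player 1 computes the bounded quantity
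\[
\hat F_b=\sum_{z\in\mathcal Z^b}F(z,U_b)\prod_{n\in b}\varphi_{z_n}(Y^1_n)\,g(\hat Y_n|z_n).
\]
The true measurements of this block do not influence the play. Integrating them out turns $\hat F_b$ into $F_b/\ell_b$, where $F_b=F(Z_b,U_b)$. Hence, given the past, the mean of $\hat F_b$ with an audit equals the mean of $F_b$ without one. If $A_b$ is the indicator of an audit, then
\[
\frac{A_b\hat F_b}{p}-\frac{(1-A_b)F_b}{1-p}
\]
is a martingale difference with variance $O(1/p)$. Its second term differs from $F_b$ by $O(p)$ in $L^1$. So (ii) holds when $\hat\Xi(n)$ is the average of $A_b\hat F_b/p$, clipped to $[0,1]$.
\end{proof}

\begin{theorem}\label{thm:ordered}
Let both sensors be nondegenerate, and let $Q^1$ be invertible and refine $Q^2$. Then every game over $(Q^1,Q^2)$ with $\tilde\delta(T)>0$ is forgetful. The same holds with the players exchanged.
\end{theorem}

\begin{proof}
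Fix $\varepsilon>0$ and integers $k,r,J\ge2$. Let $N\to\infty$ through multiples of $kr^J$, and put $n_j=r^{j-J}N$ for $1\le j\le J$. Let $\bar c_j$ be the average payoff before stage $n_j$.

Let $\sigma$ be optimal for Player 1 in the game defining $\overline V_N$. It begins by drawing a state $x^A$. Let $\tau$ be optimal for Player 2 in the game defining $\underline V_N$. It begins by drawing $x^B$. Write $P^A$ and $P^B$ for the laws of the play of $\sigma$ against $\tau$ when the actual initial state is $x^A$ and $x^B$, respectively. Along a subsequence, the two laws of $(\Xi(n_1),\dots,\Xi(n_J))$ converge weakly to measures $\nu^A,\nu^B$ on $[0,1]^J$. We establish three estimates.

\emph{The payoff is high under $P^A$.} Player 2 may follow $\tau$ until stage $n_j$ and then restart. Hence $\overline V_N\le n_jE^A\bar c_j+\overline V_{N-n_j}$. By Lemma \ref{lem:window},
\begin{equation}\label{eq:A}
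\int\xi_j\,d\nu^A\ge\overline v-\epsilon_k .
\end{equation}

\emph{The two laws are comparable.} Run two state processes from $x^A$ and $x^B$ with the same actions. Couple each transition maximally and keep the processes together once they meet. Drawing the measurements from the first process gives $P^A$, and drawing them from the second gives $P^B$.

The processes meet by stage $m$ with probability at least $1-(1-\delta)^m$. On that event, the density of the first construction with respect to the second is the product of the likelihood ratios of the first $m$ pairs of measurements. Its mean under the first construction is at most $C_0^{2m}$. On the same event, the values of $\Xi(n_j)$ for the two processes differ by $O(1/N)$. Choose $m$ with $(1-\delta)^m\le\varepsilon/2$ and put $C=2C_0^{2m}/\varepsilon$. Markov's inequality gives
\begin{equation}\label{eq:AB}
\int f\,d\nu^A\le C\int f\,d\nu^B+\varepsilon
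\end{equation}
for continuous, and hence for Borel, $f:[0,1]^J\to[0,1]$. The constant $C$ does not depend on $k,r,J$.

\emph{No review is profitable under $P^B$.} Let $j<J$ and let $\phi:[0,1]^j\to[0,1]$ be continuous. Against $\tau$, let Player 1 follow $\tilde\sigma$ until stage $n_j$. With probability $\phi=\phi(\hat\Xi(n_1),\dots,\hat\Xi(n_j))$ he continues until stage $n_{j+1}$. When he stops, he restarts with an optimal strategy for $\underline V$ over the remaining horizon. Since payoffs are nonnegative,
\[
\underline V_N\ge n_{j+1}E[\phi\,\bar c_{j+1}]+E[\phi]\,\underline V_{N-n_{j+1}}+E[1-\phi]\,\underline V_{N-n_j},
\]
where $E$ refers to $(\tilde\sigma,\tau)$. Thus $E[\phi\,(\bar c_{j+1}-\underline v)]\le1/r+o(1)$. By Lemma \ref{lem:audit} we may replace $\hat\Xi$ by $\Xi$ and then $E$ by $E^B$. By Lemma \ref{lem:window}, applied to the blocks after stage $n_j$, replacing $\bar c_{j+1}$ by $\Xi(n_{j+1})$ costs at most $1/r+\epsilon_k$. Therefore
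\begin{equation}\label{eq:B}
\int\phi(\xi_1,\dots,\xi_j)(\xi_{j+1}-\underline v)\,d\nu^B\le 2/r+\epsilon_k ,
\end{equation}
and this extends to Borel $\phi$ with values in $[0,1]$.

By \eqref{eq:AB}, the measure $\nu^A\wedge C\nu^B$ has mass at least $1-\varepsilon$. Let $H\le C$ be its density with respect to $\nu^B$, and let $H_j$ be the conditional expectation of $H$ given $\xi_1,\dots,\xi_j$. Martingale increments are orthogonal, so some $j<J$ has $\|H_{j+1}-H_j\|_{L^2(\nu^B)}\le C/\sqrt{J-1}$. Using \eqref{eq:A}, and \eqref{eq:B} with $\phi=H_j/C$, we obtain
\[
\overline v-\underline v-\epsilon_k\le\varepsilon+\int H_{j+1}(\xi_{j+1}-\underline v)\,d\nu^B
\le\varepsilon+\frac{C}{\sqrt{J-1}}+C\Big(\frac2r+\epsilon_k\Big).
\]
Let $k,r,J\to\infty$ and then $\varepsilon\to0$. This gives $\overline v\le\underline v$.
\end{proof}

\section{Crossed Case}\label{sec:crossed}

In this section the sensors are crossed. Nondegeneracy and invertibility are not needed.

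An entry of a stack is called a \emph{cell}. Its \emph{ends} are the steps at which it is pushed and popped. Its \emph{children} are the cells pushed directly on top of it. Its \emph{exposure} is the number of steps that finish with it on top. A cell of exposure at most four has at most three children.

A \emph{machine} is a deterministic finite control with two initially empty stacks and an output $o(s)\in\{0,1\}$ for each control state $s$. The control state determines which stack, if any, is popped. The state and the popped symbol determine the next state and possibly one symbol to push on a stack that was not popped. A run is \emph{tame} if it never pops an empty stack and every popped cell has exposure at most four.

\begin{theorem}\label{thm:crossed}
Fix crossed sensors. From any machine one can compute an integer $L$, a game over these sensors with rational data and mixing $T$, and mutually absolutely continuous priors $\mu_s$, with the following property. If the run $s_0=s,s_1,\dots$ is tame, then for every $N$
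\[
\sum_{t<\lfloor N/L\rfloor}o(s_t)-1\ \le\ V_N(\mu_s)\ \le\ \sum_{t<\lfloor N/L\rfloor}o(s_t).
\]
\end{theorem}

In this game Player 2 recites the run in public and pays its output. The state is erased at a constant rate, so it cannot remember a lie. Instead, Player 2 must deposit secret records containing signs and return them later. Player 1 learns products of these signs and is paid for guessing the current one. While Player 2 is honest, the signs are hidden up to a global reversal. A lie discloses one sign, and the products let Player 1 carry this knowledge forward. Player 2 can spoil the products only by lying again, which discloses another sign.

\subsection{The Game}

We use a small rational $\epsilon>0$ and a large power of two $q\ge8$, both fixed in Lemma \ref{lem:lower}. Let $\mathbb F$ be the field of order $q$, and regard control states and stack symbols as elements of $\mathbb F$. A \emph{key} is a triple $(x,v,\theta)\in\mathbb F^2\times\{\pm1\}$. Identify the set $\mathbb K$ of keys with a field of order $2q^2$.

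A \emph{record} is a tuple $R=(g,\rho,a_1,a_2)$. Here $g(k)=\alpha k+\beta$ is an invertible affine map of $\mathbb K$, $\rho$ is a sign, and $a_1,a_2\in\mathbb F$. Encode $(g,\rho)$ injectively as $(a_3,\dots,a_7)\in\mathbb F^5$. For a symbol $a$, put
\[
P_{a,R}(x)=a+a_1x+\dots+a_7x^7 .
\]

\paragraph{Steps.} There are six stacks, numbered $0,\dots,5$. The game stores only one key for each. At a step, Player 1 publicly orders a push or a pop on each of stacks 1--3, whose symbols are always $0$. Player 2 publicly announces a control state and a symbol. Stacks 4 and 5 are operated as the machine would operate its stacks on these data. Stack 0 is popped with the announced state as its symbol, and is then pushed with the resulting next state.

The private input of Player 2 consists of a sign $\rho$ and, for each stack, a new record $R$ with sign $\rho$ and an old record $\hat R=(\hat g,\hat\rho,\hat a_1,\hat a_2)$. The private input of Player 1 consists of a guess $\gamma=\pm1$ and, for each stack, a pair $(\hat r,\hat x)\in\mathbb K\times\mathbb F$. The step updates the keys and composes a message for Player 1. For a stack with key $k=(x,v,\theta)$, the rules are as follows.
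\begin{itemize}
\item \emph{Push of symbol $a$.} Draw $x_1,x_2\in\mathbb F$ independently and uniformly. The message receives $r=g(k)$, $x_1$ and $P_{a,R}(x_1)$. The key becomes $(x_2,P_{a,R}(x_2),+1)$.
\item \emph{Pop of symbol $a$.} The message receives the \emph{fingerprint} $P_{a,\hat R}(\hat x)$, the \emph{link} $\rho\hat\rho$, and the \emph{leak}. The leak is $\rho\theta$ if $P_{a,\hat R}(x)\ne v$, and is a fresh fair sign otherwise. The key becomes $\hat g^{-1}(\hat r)$.
\end{itemize}
Unused entries of the message are zero. The message and the input of Player 1 are written in binary, entry by entry. The message and the six new keys form the \emph{output}, a string of $b$ bits.

The game also stores two \emph{offsets}. The first, $\zeta$, is added to the private input of Player 2, whose possible values we identify with a cyclic group. The second, $\xi\in\{0,1\}^b$, is added to the output modulo two. After a step the game stores the resulting output, the sign $\rho$ that it used, and new offsets. These are $(0,0)$ with probability $1-\epsilon$. Otherwise $\zeta$ is uniform and, independently, $\xi$ is uniform among nonzero strings. The offsets will exactly cancel the leaks caused by measurement errors of an honest Player 2.

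\paragraph{Stages.} Since the sensors are crossed, there are points $z^i_0,z^i_1\in\mathcal Z$ that sensor $i$ distinguishes and the other sensor does not. The state is a triple $(j,B,w)$, with a clock $j\in\mathbb Z/L$, a bit $B$ and a memory $w$. Fix a large odd $\ell$. The clock values form three consecutive phases.
\begin{enumerate}
\item $h=z^1_B$, and the bits $B$ spell the stored message, each bit repeated $\ell$ times.
\item $h=z^1_B$, and the bits are fresh fair coins, which are copied into the memory. There are $\ell$ coins for each bit of the private input of Player 1.
\item $h=z^2_B$, with coins in the same way for a binary encoding of the private input of Player 2.
\end{enumerate}
An action consists of a public input and a bit string. The action of Player 1 also contains a clock value $j'$, and the next clock is $j'+1$. A step is executed when $j'=j=L-1$. Each private input is then decoded by adding the player's string to his stored coins modulo two and taking majorities. Invalid codes receive a default value.

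Finally, a \emph{fault} replaces the new $(B,w)$ by a uniform draw. It occurs with probability $\epsilon/L$ if $j'=j$, and surely otherwise. Thus $T(\cdot|x,u)$ is supported on exactly the states with clock $j'+1$, and $T$ is mixing.

The payoff is $-1$ if $j'\ne j$. When a step is executed, it is
\[
o(\text{announced control state})+2\rho\gamma ,
\]
where $\rho$ is the sign stored \emph{before} that step. All other payoffs are zero.

Under $\mu_s$ the clock is $0$, the key of stack 0 is $(0,s,+1)$, and the other keys, the message and the sign are uniform. Offsets are drawn as after a step, and a fault occurs with probability $\epsilon/L$. All the $\mu_s$ then have the same support. We call this initialization step $0$. \emph{Round} $t$ consists of the states between steps $t$ and $t+1$, together with the faults that produce them.

\paragraph{Transmission.} In his own phases, Player $i$ can estimate $B$ with an error probability below $1/2$ that does not depend on $B$. Indeed, take a set $A$ with $Q^i(A|z^i_1)>Q^i(A|z^i_0)$, let $m$ be the mean of these two numbers, and answer $1$ with probability $(1+1_A(Y)-m)/2$.

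To \emph{send} an input, a player publishes its repetition code plus his estimates of the coins. This string is uniform, and it is independent of the input and of the estimation errors. The opponent's measurements during these phases are independent noise.

Define $\kappa$ by $(1-\epsilon)\kappa=\epsilon/(2^b-1)$. Let $\mathsf N$ be the matrix that replaces the input of Player 2 by a uniform one with probability $\kappa$. Let $\mathsf E$ be the matrix from his sent input to the decoded input in a round without faults. As $\ell\to\infty$ we have $\mathsf E\to I$ exponentially fast, while $\mathsf N$ is strictly positive. We can therefore compute an $\ell$ such that $\mathsf N\mathsf E^{-1}$ is stochastic, and such that the estimates of Player 1 have a wrong majority somewhere in a round with probability at most $\epsilon$. This fixes $L$.

\subsection{Honest Play Reveals Nothing}

\begin{lemma}\label{lem:upper}
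Player 2 can guarantee the upper bound in Theorem \ref{thm:crossed}.
\end{lemma}

\begin{proof}
Player 2 announces the true run and draws his signs $\rho_t$ and new records uniformly. At each pop he returns the record that he chose at the matching push, or an independent uniform record if he chose none. He passes his input through $\mathsf N\mathsf E^{-1}$ and sends it. If a wrong clock value was announced in the round, he sends a uniform string.

With $I$ wrong clock announcements, at most $\lfloor N/L\rfloor+I$ steps are executed. So the payoffs other than $2\rho\gamma$ obey the bound. We show that each term $2\rho\gamma$ has mean zero.

\emph{Reduction.} Call a step \emph{perfect} if the preceding round has no fault, the offsets vanish and $\mathsf N$ makes no replacement. Call it \emph{void} otherwise. At a void step, $\xi$ and the input received from Player 2 are independent and uniform. After a fault this holds because both offsets are uniform. Without a fault it follows from the choice of $\kappa$: the case of a replacement with $\xi=0$ has the same probability as each nonzero value of $\xi$. Hence the output and the stored sign of a void step are uniform and independent of everything earlier, including the records of Player 2.

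It can only help Player 1 to see all faults and messages, to supply his inputs without noise, and to choose which steps are void. A sign stored by a fault or by a void step is independent of what he sees. It thus suffices to show that the law of the messages, given the signs of Player 2, is unchanged when all these signs are reversed. Under a deterministic strategy, a message sequence has the same probability as under the fixed choices that the strategy makes along it. We may therefore fix all choices of Player 1 in advance, over finitely many steps, and condition on the signs.

Regard the cells popped from empty stacks 1--3 as pushed at void steps before time $0$. Regard the first cell of stack 0 as pushed with $x_2=0$ over an arbitrary key. At a void step, write each new key as the key that a perfect step would produce, plus an independent uniform element of $\mathbb K$.

\emph{Change of variables.} Let $P_e$ be the polynomial of a cell $e$. Go through the cells in the order of their pushes. Replace the variable $\beta_e$ by $r_e=g_e(k)$, where $k$ is the key that $e$ covers. Replace $(a_1,a_2)$ by the values of $P_e$ at two distinct nonzero points, which include the nonzero ones among its points $x_1$ and $\hat x$. These substitutions are bijective, so the new variables are again independent and uniform.

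Every message entry other than a leak is now a function of these new variables, the points $x_1$, the void messages and products of two signs. The joint law of these entries is invariant under reversal. It remains to show that, given them, the leaks of perfect steps are independent fair signs.

\emph{The leaks.} The key tested when $e$ is popped is $k_e+D_e$, where $k_e=(x_2,P_e(x_2),+1)$. The term $D_e$ is the sum of $(\hat r_f-r_f)/\alpha_f$ over the children $f$ of $e$, and of the uniform terms from void steps that finish with $e$ on top. Given everything except the fresh fair signs, the leaks are independent, with means
\[
\pm\psi_e(k_e+D_e),\qquad \psi_e(x,v,\theta)=\theta\,1\{P_e(x)\ne v\},
\]
where $\pm$ is the sign of the popping step. Note that $\psi_e(k_e)=0$ and $\sum_{k\in\mathbb K}\psi_e(k)=0$.

Take a nonempty set of cells popped at perfect steps, and let $e$ be one that was pushed last. Condition on all variables except the fresh signs and the $\alpha_f$ and uniform terms occurring in $D_e$. This fixes all other message entries mentioned above, the records of all cells in the set, and $D_{e'}$ for $e'\ne e$. The law of $D_e$ is invariant under multiplication by nonzero elements of $\mathbb K$. It is therefore a mixture of the point mass at $0$ and the uniform law on $\mathbb K\setminus\{0\}$, and $\psi_e(k_e+D_e)$ has mean zero. So every nonempty product of these leaks has conditional mean zero, as required.
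\end{proof}

\subsection{A Schedule for the Stacks}

For $1\le t\le n$, let $G[t,n]$ be the multigraph whose vertices are the steps $t,\dots,n$ and whose edges are the cells of stacks 0--3 with both ends there. The cells of stack 0 join consecutive steps, and we call them \emph{time edges}. A \emph{cut} is an inclusion-minimal set of edges separating $t$ from $n$. There is none if $t=n$.

\begin{lemma}\label{lem:cuts}
There is a deterministic schedule for stacks 1--3 such that every popped cell has exposure at most four, and every $G[t,n]$ has at most $K^m$ cuts with $m$ edges, where $K=10^6$.
\end{lemma}

\begin{proof}
Write $\mathsf U_0$ for a push and $\mathsf D_0$ for a pop, and define words of length $4^j$ by
\[
\mathsf U_{j+1}=\mathsf U_j\mathsf U_j\mathsf D_j\mathsf U_j,\qquad
\mathsf D_{j+1}=\mathsf D_j\mathsf U_j\mathsf D_j\mathsf D_j .
\]
By induction, $\mathsf U_j$ and $\mathsf D_j$ change the height by $\pm2^j$ and reach their lowest height only at one endpoint. At step $t$, stacks 1, 2 and 3 perform, respectively, letter $t$ of $\mathsf U_j$, letter $t+(4^j-1)/3$ of $\mathsf U_j$, and letter $t+2(4^j-1)/3$ of $\mathsf D_j$. These letters do not depend on $j$ for large $j$.

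\emph{Exposure.} Words of level $j+1$ arise from those of level $j$ by substituting $\mathsf U_1,\mathsf D_1$ for the letters. A matched push and pop then yield four cells. One has the exposure of the original cell, one has exposure four, and two have exposure one. The first claim follows by induction.

\emph{Spanning.} Let $j\ge3$ and let $I$ be an interval of at most $4^{j-3}$ steps that begins after step $4^j$. We claim that at least $2^{j-2}$ cells are pushed before $I$ and popped after $I$, within distance $4^j$ of $I$.

Each schedule consists of blocks $\mathsf U_j,\mathsf D_j$, the first possibly truncated. The middle half of a block is $\mathsf U_{j-1}\mathsf D_{j-1}$. So the $2^{j-2}$ cells left by its fifth sixteenth are popped in its twelfth sixteenth, and they span its middle $3\cdot4^j/8$ steps. The starting points of these middle parts, over the three stacks, have gaps of at most $(4^j+2)/3$. Since $3\cdot4^j/8-(4^j+2)/3\ge4^{j-3}$, one middle part contains $I$.

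\emph{Location of a cut.} A cut with $m$ edges is the boundary of a vertex set, and it contains an odd number of time edges. Start with $j=m+3$ and with each of these time edges as a group. Whenever two consecutive groups are within distance $4^j$, merge them and increase $j$ by four. Each group always spans at most $4^{j-3}$ steps, and at the end $j\le5m-1$.

Some group is odd. If it were farther than $4^j$ from both $t$ and $n$, then all the $2^{j-2}>m$ cells spanning it would lie in the cut. Hence the cut contains one of at most $4^{5m}$ time edges near $t$ or $n$.

\emph{Counting.} A cell $e$ of stacks 1--3 forms a cycle with its children and with the time edges that follow the steps finishing with $e$ on top. These cycles have length at most eight, and each edge lies in at most three of them. They generate the cycle space modulo two, by induction on nesting, since the time edges form a spanning tree.

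Call two edges adjacent if they share such a cycle. Each edge has at most $21$ neighbors. A cut is connected for this adjacency. Otherwise one of its components would meet every cycle evenly, and so would be a smaller nonempty edge boundary. This is impossible, because both sides of a minimal cut are connected. At most $21^{2m}$ connected sets of size $m$ contain a given edge. Finally, $4^5\cdot21^2<K$.
\end{proof}

\subsection{A Lie Is Punished Forever}

\begin{lemma}\label{lem:lower}
If $\epsilon$ and $1/q$ are below an absolute constant, Player 1 can guarantee the lower bound in Theorem \ref{thm:crossed}.
\end{lemma}

\begin{proof}
Player 1 announces the correct clock, follows the schedule of Lemma \ref{lem:cuts}, and decodes messages by majority. At a push he keeps the three entries $r,x_1,v$ that he decodes. At the matching pop he sends $(\hat r,\hat x)=(r,x_1)$, and he \emph{flags} the cell if the decoded fingerprint differs from $v$. At an unmatched pop he sends zeros. His guess is a fair sign up to and including the first step $d$ at which Player 2 announces a false control state or a false popped symbol.

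We show that at the end of each round $n\ge d$ he can achieve $\gamma=\rho$ with probability at least $3/4$. Each such round then pays at least one in the mean. Rounds before $d-1$ pay the true output and round $d-1$ pays at least zero, which gives the bound.

\emph{The noise.} Let $\omega_t$ collect the random draws of step $t$, the errors of Player 1's estimates in round $t$, and the faults of round $t$ with their effects. Here a fault acts on the memory by adding a uniform element, and the fair bits shown in phases 2 and 3 are left out of $\omega_t$. The $\omega_t$ are independent. They are also independent of the bits shown in phase 3 and of everything Player 2 sees and does. Condition on the latter data. This fixes $d$ and the \emph{intended} inputs of Player 2, namely those that would be decoded without faults or offsets. Let $\rho_t$ be the intended sign at step $t$.

Let $e_0$ be the cell popped at step $d$ from stack 0 if the announced state is false, and from stack 4 or 5 otherwise. Let $\mathcal C$ consist of $e_0$, its descendants, and the edges of $G[1,n]$. All these cells have exposure at most four. Call a cell \emph{forged} if its symbol or intended record at the pop differs from that at the push. Thus $e_0$ is forged.

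Call an index $t$ \emph{bad} if one of the following occurs:
\begin{itemize}
\item round $t$ has a fault, or a wrong majority among the estimates of Player 1;
\item the offsets drawn at step $t$ are nonzero;
\item for a forged cell of $\mathcal C$ pushed at step $t\ge1$, its two polynomials agree at $x_1$ or $x_2$.
\end{itemize}
This event depends only on $\omega_t$ and has probability at most $\epsilon_1=3\epsilon+84/q$. Call step $t$ \emph{sound} if neither $t-1$ nor $t$ is bad. The rules give three facts.
\begin{enumerate}
\item[(F1)] A cell pushed after step $0$ with sound ends is flagged exactly when it is forged. If it is not forged, its decoded link is the product of the intended signs at its ends.
\item[(F2)] Suppose that $e$ is forged, that no child of $e$ is forged, and that the at most eight steps that begin or finish with $e$ on top are sound. Then each child returns the key of $e$ intact. The test at the pop of $e$ fails, so the decoded leak is the intended sign of that step.
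\item[(F3)] The flag of a cell with ends $s,t$ depends only on $\omega_{s-1},\omega_s,\omega_{t-1},\omega_t$. At most seven cells have an end at a given step, so each $\omega_t$ affects at most $14$ flags.
\end{enumerate}

\emph{Selecting a leak.} Order $\mathcal C$ by the step of the push, breaking ties by stack. For a cell $e$ popped at step $t$, the \emph{cuts of $e$} are those of $G[t,n]$. A \emph{plan} for $e$ is a single child of $e$, or a subset of a cut of $e$ listed in increasing order. All its members come after $e$. By Lemma \ref{lem:cuts} there is a probability law $\mathsf q_e$ on plans, the empty plan included, that gives mass at least $1/6$ to each child and at least $\frac12(4K)^{-m}$ to each subset of a cut of size $m$.

Define an auxiliary random path, starting at $e_0$ with an empty list. At each move, with probability $1/2$, replace the list by a plan drawn for the current cell. Then remove the first member of the list and move to it, or stop if the list is empty. For a sequence $\mathbf e=(e_0,\dots,e_j)$, let $\mathsf p(\mathbf e)$ be the probability that the path begins with $\mathbf e$. Only increasing sequences have positive probability. For a large constant $\Lambda$, put
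\[
W(\mathbf e)=\mathsf p(\mathbf e)\,\Lambda^{\#\{i\ge1:\ e_i\text{ flagged}\}-\#\{i\ge1:\ e_i\text{ not flagged}\}} .
\]
Player 1 samples $\mathbf e$ with probability proportional to $W(\mathbf e)$. Let $e^*$ be its last cell, popped at step $t^*$. He chooses signs $\chi_{t^*},\dots,\chi_n$ whose products agree with as many decoded links of $G[t^*,n]$ as possible. His guess is the decoded leak of $e^*$ times $\chi_{t^*}\chi_n$.

\emph{The flags near $e^*$.} Fix the flags. Since $\sum_f\mathsf p(\mathbf ef)\le\mathsf p(\mathbf e)$, the probability that $e^*$ is unflagged and different from $e_0$ is at most $1/\Lambda$.

If $D$ is a plan for the last cell $e$ of $\mathbf e$ with $a\ge1$ members, then $\mathsf p(\mathbf eD)\ge2^{-a}\mathsf q_e(D)\mathsf p(\mathbf e)$. When all members of $D$ are flagged, this gives
\[
W(\mathbf e)\le\frac{(2/\Lambda)^a}{\mathsf q_e(D)}\,W(\mathbf eD).
\]
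For fixed $a$, the sequence $\mathbf eD$ determines $\mathbf e$. Summing over $\mathbf e$ shows that $e^*$ has a flagged child with probability at most $12/\Lambda$. Taking $a=\lceil m/4\rceil$ shows that it has a cut of size $m$ with at least $m/4$ flagged edges with probability at most $2(4K)^m(2/\Lambda)^{m/4}$. Fix $\Lambda$ so that the sum of all these bounds, over all $m\ge1$, is at most $1/8$.

\emph{The noise near $e^*$.} By (F3), changing one $\omega_t$ changes each weight by a factor of at most $\Lambda^{28}$. It changes $P(e^*=e\,|\,\omega)$ by a factor of at most $\Lambda^{56}$. Replacing $(\omega_t)_{t\in A}$ by an independent copy therefore gives, for every cell $e$ and every set $A$ of indices,
\[
P(e^*=e,\ \text{all indices in }A\text{ are bad})\le\eta^{|A|}P(e^*=e),\qquad\eta=\Lambda^{56}\epsilon_1 .
\]
So the steps in (F2) for $e^*$, and step $n$, are all sound except with probability $18\eta$. A cut of size $m$ involves at most $4m$ indices, and one bad index spoils at most $14$ of its edges. Hence the probability that, in some cut of $e^*$, at least a quarter of the edges have an unsound end is at most $\sum_{m\ge1}(16K)^m\eta^{m/56}$. Take $\epsilon$ and $1/q$ so small that these two bounds sum to at most $1/8$.

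\emph{The guess.} With probability at least $3/4$, none of the exceptional events occurs. Then by (F1), $e^*$ is forged and its children are not. By (F2) its leak is $\rho_{t^*}$. Also by (F1), more than half of the links in every cut of $e^*$ are correct.

Suppose that $\chi_{t^*}\rho_{t^*}\ne\chi_n\rho_n$. The edges across which $\chi\rho$ changes sign then contain a cut. Every correct link of that cut disagrees with $\chi$, so reversing $\chi$ on one side improves the agreement. This is a contradiction. Hence the guess equals $\rho_n$. Since step $n$ is sound, the guess is received correctly and the stored sign is $\rho_n$.
\end{proof}

Lemmas \ref{lem:upper} and \ref{lem:lower} prove Theorem \ref{thm:crossed}.

\begin{proof}[Completion of the proof of Theorem \ref{thm:main}]
Let the sensors be crossed. A machine with two absorbing control states, with outputs $0$ and $1$, gives two priors with limit values $0$ and $1/L$. So (d) fails.

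Next, every Turing machine can be simulated by a tame run. Keep the tape on one stack, with its bottom symbol marked. Push a marked blank on the other stack, move the tape across one symbol per step, and repeat with the stacks exchanged. Every cell has exposure at most two. The control can carry out one move of the Turing machine in every two sweeps, so move $m$ takes place at a step of order $m^2$.

Choose a Turing machine that switches its output at moves $m_1<m_2<\cdots$ with $m_{j+1}/m_j\to\infty$. Then $V_N(\mu_s)/N$ has lower limit $0$ and upper limit $1/L$. So (c) fails.
\end{proof}

\begin{corollary}
Let the sensors be nondegenerate and invertible, with finite measurement spaces and rational probabilities. Consider games over them with rational data and $\tilde\delta(T)>0$, together with rational priors for which $\lim V_N(\mu)/N$ exists. There is an algorithm that computes this limit to any given accuracy if and only if the sensors are ordered.
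\end{corollary}

\begin{proof}
For ordered sensors, $\underline V_m/m\le v\le\overline V_m/m$, both bounds converge to $v$, and they are values of finite games. For crossed sensors, simulate a Turing machine and let the output be $1$ once it has halted. The limit is $1/L$ if it halts and $0$ otherwise.
\end{proof}

\section{An Application}\label{sec:app}

Consider additive Gaussian measurements, as in \cite{MY}, of a quantity $z$ with finitely many values:
\[
y^i_n=g_i(z_n)+N(0,\sigma_i^2),\qquad \sigma_i>0,\quad i=1,2 .
\]
The integral in the definition of nondegeneracy equals $\exp\big((g_i(z)-g_i(z'))^2/\sigma_i^2\big)$. Gaussian densities with a common variance and distinct means are linearly independent. Theorem \ref{thm:main} therefore applies. All games over these sensors with $\tilde\delta(T)>0$ are forgetful if and only if one of $g_1,g_2$ is a function of the other. Table \ref{tab} gives examples with $z=(z_1,z_2)\in\{0,1\}^2$.

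\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$g_1$ & $z_1$ & $z_1+z_2$ & $z_1+z_2/100$ & $z_1$ & $z_1+z_2$\\ \hline
$g_2$ & $z_1$ & $z_1z_2$ & $z_2$ & $z_2$ & $z_1$\\ \hline
Always forgetful & yes & yes & yes & no & no\\ \hline
\end{tabular}
\caption{Whether every game with $\tilde\delta(T)>0$ is forgetful. The answers hold for all $\sigma_1,\sigma_2>0$.}
\label{tab}
\end{table}

In each column, varying $\sigma_i$ moves the Dobrushin coefficient of sensor $i$ through all of $(0,1)$ without changing the answer. So the Dobrushin coefficients of the sensors cannot decide the question. The third and fourth columns show that a slight sensitivity of one sensor to the other's coordinate is enough to restore a long-run value.

\section{Conclusion}\label{sec:conc}

For finite zero-sum games with public actions and independent, nondegenerate, invertible sensors, a positive Dobrushin coefficient guarantees a uniform value independent of the prior exactly when one sensor refines the other. Three questions are left open. The proof for ordered sensors gives no rate of convergence. The case of a refining sensor that is not invertible is not settled. Finally, the games of Section \ref{sec:crossed} are mixing but have small $\tilde\delta(T)$, and we have not determined whether every crossed pair admits such games with $\tilde\delta(T)>1/2$.

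\end{document}
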